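\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\FedAvg}{\texttt{FedAvg}}
\newcommand{\FedSGD}{\texttt{FedSGD}}
\newcommand{\FedNewton}{\texttt{FedNewton}}
\newcommand{\FedJack}{\texttt{FedJack}}
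\newcommand{\FedDebias}{\texttt{FedDebias}}
\newcommand{\Release}{\texttt{Release}}

\title{When the Federation Bias Cannot Be Removed:\\ Minimax Rates for Coefficients and Smooth Functionals\\ in Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ clients, each holding $n$ records, want one coefficient of a $d$-dimensional M-estimation problem. Averaging their local estimates leaves a bias of order $d/n$, which is usually seen as a defect that more rounds of communication will repair. We prove that this federation bias is an information-theoretic limit. Under $\mu$-Gaussian differential privacy with $B$ bits per client, no protocol with any number of rounds improves its order while $m\min(n\mu^2,B)\lesssim d$. More generally, for $r$-dimensional functionals of problems with smoothness $s$, we show that the minimax squared error is $r/N_r+(d/\max(n,N_d))^s$ up to logarithmic factors, where $N_k=mn\min(1,n\mu^2/k,B/k)$. The lower bound holds for all client sizes and allows sample reuse. Two methods, \FedJack\ and \FedDebias, attain it for all $r$ and $s$ when $n\gtrsim d$, and for all $n$ when the target is one coefficient of a loss with Lipschitz Hessian. The main tool is a theorem that a single random codebook imitates a Gaussian prior against all low-information protocols at once.
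\end{abstract}

\section{Introduction}

Federated learning fits a model to data that stay with $m$ clients. Let each client hold $n$ records and write $N=mn$. In many studies the object of interest is a small part of the parameter $\theta_0\in\RR^d$, such as the coefficient of a treatment. The obvious procedure is then \FedAvg: every client reports its local estimate of that coefficient, and the server averages. Only one number per client has to be sent and protected. However, a local M-estimator has a bias of order $d/n$, and averaging does not shrink it. This \emph{federation bias} adds $m^2d^2/N^2$ to the mean squared error (MSE).

The standard remedy is more communication \citep{huang,jordan}. Under federated $\mu$-Gaussian differential privacy, \citet{auddy} show that \FedSGD\ estimates the whole vector with MSE of order $d/N+md^2/(\mu^2N^2)$, up to logarithms. They propose \FedNewton\ to reduce the bias of \FedAvg\ in two rounds, and they prove a nearly matching lower bound for protocols that never reuse a record. The federation bias does not appear in their minimax rate, so it looks like an artifact of averaging.

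These remedies begin by estimating all $d$ coordinates at the server, at a privacy and communication cost that grows with $d$. Is that detour necessary when only one coefficient is wanted? The clients might instead cancel their biases through a long exchange about that coefficient alone. Fisher information bounds do not rule this out, since for a scalar they give only the dimension-free rate $1/N+m/(\mu^2N^2)$.

We show that the detour is necessary and determine its cost. Let each client send at most $B$ bits, and define the effective sample size for a $k$-dimensional quantity as
\[
N_k=N\min\Big\{1,\frac{n\mu^2}{k},\frac Bk\Big\}.
\]
Let $s\ge2$ be the smoothness of the gradient of the loss, so that $s=2$ is the Lipschitz Hessian condition of \citet{auddy}. Our main result is that the minimax MSE for an $r$-dimensional smooth functional of $\theta_0$ is, up to logarithmic factors and truncation at one,
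\begin{equation}\label{eq:rate}
\frac{r}{N_r}+\Big(\frac{d}{n\vee N_d}\Big)^{s}.
\end{equation}
The lower bound holds for every $n$. The upper bound holds when $n\gtrsim d+\log^2N$, and for every $n$ when $s=2$ and $r=1$.

The second term of \eqref{eq:rate} is the new one. A single client can locate $\theta_0$ with squared error $d/n$, and the server can locate it with squared error $d/N_d$. The bias is set by whichever of the two knows $\theta_0$ better, and no interaction between them does more. Table~\ref{tab:rates} shows the two regimes for one coefficient.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Total budget & Minimax MSE & Attained by & Rounds\\
\midrule
$mJ\lesssim d$ & $1/N+m^2d^2/N^2$ & averaging (\FedJack) & $1$\\
$mJ\gtrsim d$ & $1/N+d^4/(N^2J^2)$ & \FedDebias & $O(\log Nd)$\\
\bottomrule
\end{tabular}
\caption{Rates up to logarithms for one coefficient of a loss with Lipschitz Hessian. The budget of one client is $J=\min(n\mu^2,B,d)$, taken here to be at least one.}
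\label{tab:rates}
\end{table}

The lower bound rests on Theorem~\ref{th:code}, which is not specific to M-estimation. However long a protocol runs, the likelihood of its transcript is a product of $m$ functions, one per client. If no client can locate the parameter, each factor is close to a polynomial of low degree. If the server cannot locate it either, the posterior is spread out. Together these facts let one random, well-separated set of parameters imitate a Gaussian prior for all protocols simultaneously. The sign of the coefficient can then be hidden in the choice between two such sets.

The bias of averaging and its correction by subsampling were analyzed by \citet{zdw}, and limits on the number of machines for coefficientwise inference appear in \citet{battey}. These results concern particular estimators. The lower bounds of \citet{saleh} cover all estimators, but only one round. Under federated privacy, \citet{cai} obtain global and pointwise rates in nonparametric regression, and \citet{znz} construct coefficientwise confidence intervals when the server is trusted. For local privacy, \citet{duchiruan} develop a local minimax theory and \citet{butucea} treat the quadratic functional. To our knowledge, no earlier lower bound shows that a bias governed by the local sample size survives unlimited interaction.

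The closest earlier result is the centralized, nonprivate rate $1/N+(d/N)^s$ for smooth functionals of a Gaussian mean \citep{nemirovski,kz}. We borrow its device of placing bumps on a packing. Its proof runs $d$ estimators on the same data, which would multiply our budgets by $d$, so a different argument is needed. Imitating the output of one fixed channel by a random codebook is the resolvability idea of \citet{hanverdu}. Here the channel may be chosen after the codebook. Our methods use the generalized jackknife \citep{schucany}, Taylor debiasing with split samples \citep{kl}, a Neumann series for the inverse Hessian \citep{agarwal}, and Lipschitz extension for privacy \citep{blocki,kasi}. See \citet{lin} for the jackknife in centralized Z-estimation with growing dimension.

\section{Background and notations}

Client $i$ holds a dataset $X_i$ of $n$ records, and all records are i.i.d.\ from an unknown law $P$ on a standard Borel space. The loss $\rho(x,\theta)$, $\theta\in\RR^d$, is known to everyone, and $\theta_0$ minimizes its expectation. Write
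\[
g(x,\theta)=\nabla\rho(x,\theta),\qquad G(\theta)=\EE g(x,\theta),\qquad H(\theta)=\nabla G(\theta).
\]
Let $\Theta=\{\|\theta\|\le2\}$ and $\ell=\log(3Nd)$. Matrices and tensors carry the operator norm.

\subsection{Assumptions}

Fix an integer $s\ge2$ and constants $0<\tau_1\le1/2$ and $\tau_2,\tau_3\ge2$. Constants written $c,C,c_0,C_0$, or hidden in $O(\cdot)$, depend only on these. We take $c_0$ small enough and then $C_0$ large enough.

\begin{assumption}
$\|\theta_0\|\le1$.
\end{assumption}
\begin{assumption}
$H(\theta)\succeq\tau_1I$ for every $\theta$.
\end{assumption}
\begin{assumption}
$\PP(|\langle v,g(x,\theta_0)\rangle|>t)\le2e^{-t^2/\tau_3^2}$ for all unit vectors $v$ and all $t>0$.
\end{assumption}
\begin{assumption}
For every $x$, the derivatives of $g(x,\cdot)$ of orders $1,\dots,s-1$ have norm at most $\tau_2$, and the last of them is $\tau_2$-Lipschitz.
\end{assumption}

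For $s=2$ these are the conditions of \citet{auddy}, with $\theta_0$ placed in the unit ball. The individual losses need not be convex.

The target is $f(\theta_0)$ for a known map $f:\RR^d\to\RR^r$ with $r\le d$ and $f(0)=0$. Its derivatives of orders $1,\dots,s-1$ have norm at most $1$, and the last is $1$-Lipschitz. The main example is a list of $r$ coefficients.

\subsection{Differential privacy and communication}

A \emph{protocol} has any finite number of rounds. The speaker in each round is determined by the public coins and the earlier messages. Its message may depend on these, on its private coins and on all of its records. The transcript $T$ consists of the public coins and the messages, and the estimate $\hat f$ is a function of $T$. Each client sends at most $B$ bits in total. Broadcasts by the server are free.

\begin{definition}[\citealp{dong,auddy}]
A protocol is $\mu$-fed-GDP if, for any two inputs that differ in one record of one client, testing between the two laws of $T$ is at least as hard as testing $N(0,1)$ against $N(\mu,1)$.
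\end{definition}

One of $\mu$ and $B$ may be infinite. The minimax risk is
\[
\cR=\sup_{\rho,f}\ \inf_{\text{protocols}}\ \sup_P\ \EE\|\hat f-f(\theta_0)\|^2,
\]
where $(\rho,P)$ satisfies Assumptions 1--4. In particular, the protocol may be tailored to $\rho$ and $f$.

The \emph{sensitivity} of a statistic is the largest change caused by replacing one record, over all datasets. We use three facts from \citet{dong}. Adding $N(0,\Delta^2\mu^{-2}I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\mu$-GDP. The values of $\mu^2$ add under adaptive composition. Finally, $\mu$-GDP bounds the Kullback--Leibler divergence between neighboring inputs by $\mu^2/2$.

\section{Proposed Methods and Theoretical Results}

We give one method for each party that can locate $\theta_0$, and then the lower bound. The methods need enough bits to send real numbers and to cover all $r$ coordinates:
\begin{equation}\label{eq:B}
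B\ge C_0\ell^2(1\vee r/m).
\end{equation}
They share the following components.

\paragraph{Private averaging.}
Suppose client $i$ holds $y_i\in\RR^p$, each coordinate having sensitivity at most $\Delta$. The routine $\Release(y;\Delta,\mu')$ sets $k=p\wedge\lfloor c_0B/\ell^2\rfloor$ and $q=\lceil p/k\rceil$. It splits the coordinates into $q$ fixed blocks of size at most $k$ and assigns a separate group of $\lfloor m/q\rfloor$ clients to each block. A client adds $N(0,k\Delta^2/\mu'^2)$ noise to each coordinate of its block and sends the results with $O(\ell)$ bits each. The server averages coordinatewise.

\paragraph{The Newton polynomial.}
Given a point $\theta$, a matrix $A$ and $\RR^d$-valued $l$-linear maps $G_l$ for $0\le l<s$, put $z_0=0$ and
\begin{equation}\label{eq:psi}
z_{j+1}=z_j-A\sum_{l<s}\frac{G_l[z_j^{\otimes l}]}{l!},\qquad
\Psi_\theta(A,G_0,\dots,G_{s-1})=\sum_{l<s}\frac{\nabla^lf(\theta)[z_{s-1}^{\otimes l}]}{l!}.
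\end{equation}
Thus $\Psi_\theta$ takes $s-1$ Newton-type steps on a Taylor expansion at $\theta$. It is a polynomial in $(A,G_0,\dots,G_{s-1})$ of degree at most some $D=D(s)$.

\paragraph{Jackknife weights.}
Let $a_1,\dots,a_D$ solve the Vandermonde system $\sum_ja_j=1$ and $\sum_ja_jj^{-l}=0$ for $1\le l<D$. A client forms $D$ disjoint \emph{chunks} of $\lfloor n/(3D)\rfloor$ records.

\paragraph{Stable versions.}
One record can move a local M-estimator by $\sqrt d/n$, but it typically moves a given coordinate by only about $1/n$. Lemmas~\ref{lem:ext} and~\ref{lem:reg} turn this into a worst-case guarantee. For each statistic $\varphi$ used below they give a version $\varphi^\sharp$ whose coordinates have sensitivity $C\ell/n$ and which equals $\varphi$ with high probability.

\subsection{Debiasing at the clients: \FedJack}

\begin{algorithm}[h]
\caption{\FedJack}
\DontPrintSemicolon
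Client $i$ computes $\hat\theta_{ij}$, the minimizer over $\Theta$ of the empirical loss on its first $j$ chunks, for $j=1,\dots,D$.\;
It sets $y_i=\sum_ja_jf(\hat\theta_{ij})^\sharp$.\;
\textbf{Return} $\Release(y;C\ell/n,\mu)$, projected on the unit ball.\;
\end{algorithm}

The local fits are neither privatized nor sent. Noise is added only to the reported coordinates. When $s=2$ one may take $D=1$ here, and \FedJack\ is then \FedAvg\ with output perturbation.

\begin{theorem}[Error bound for \FedJack]\label{th:jack}
Suppose that Assumptions 1--4 and \eqref{eq:B} hold and that $n\ge C_0(d+\ell^2)$. Then \FedJack\ is $\mu$-fed-GDP, uses one round and at most $B$ bits per client, and satisfies
\[
\EE\|\hat f-f(\theta_0)\|^2\le C\Big\{\frac{\ell^4r}{N_r}+\Big(\frac{d+\ell}{n}\Big)^s\Big\}.
\]
\end{theorem}

\subsection{Debiasing around a shared pilot: \FedDebias}

When $N_d$ exceeds $n$, the server can compute a pilot $\tilde\theta$ that is better than any local fit. Put $K=\lceil\tau_2\ell/\tau_1\rceil$. For one chunk, let $\hat G_l$ be the average of $\nabla^lg(x,\tilde\theta)$. Split the chunk into $K$ nearly equal pieces with average Hessians $\hat H_1,\dots,\hat H_K$ at $\tilde\theta$. The \emph{summary} of the chunk is
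\begin{equation}\label{eq:summary}
Y=(\hat A,\hat G_0,\dots,\hat G_{s-1}),\qquad
\hat A=\frac1{\tau_2}\sum_{j=0}^{K-1}\prod_{l=1}^{j}\Big(I-\frac{\hat H_l}{\tau_2}\Big).
\end{equation}
As in \FedNewton, no Hessian leaves a client.

\begin{algorithm}[h]
\caption{\FedDebias}
\DontPrintSemicolon
Split the data into three parts, each with a third of every client's records, or with a third of the clients if $n\le2$.\;
\textbf{Stage I (part 1).} Start at $\theta=0$ and repeat $K$ times:\;
\Indp
Client $i$ clips each coordinate of each $g(x,\theta)$ at $C\sqrt\ell$ and averages to get $y_i$.\;
$\theta\leftarrow\mathrm{Proj}_\Theta\big(\theta-\tau_2^{-1}\Release(y;C\sqrt\ell/n,\mu/\sqrt K)\big)$.\;
\Indm
Broadcast the last iterate $\tilde\theta$.\;
\textbf{Stage II, if $n\ge C_0(d+\ell^2)$ (part 2).} Client $i$ sets $y_i=\sum_ja_j\Psi_{\tilde\theta}(\bar Y_j)^\sharp$, where $\bar Y_j$ averages its first $j$ chunk summaries.\;
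\textbf{Stage II otherwise, for $s=2$ and $r=1$.} Run Stage I on part 2 with the loss $v\mapsto\frac12v^\top\nabla^2\rho(x,\tilde\theta)v-\tau_1\langle\nabla f(\tilde\theta),v\rangle$, and divide the output by $\tau_1$ to get $\tilde v$. On part 3, client $i$ sets $y_i$ to $f(\tilde\theta)$ minus the average of the values $\langle\tilde v,g(x,\tilde\theta)\rangle$, each clipped at $C\sqrt\ell$.\;
\textbf{Return} $\Release(y;C\ell/n,\mu)$, projected on the unit ball.\;
\end{algorithm}

\begin{theorem}[Error bound for \FedDebias]\label{th:debias}
Suppose that Assumptions 1--4 and \eqref{eq:B} hold and that $N_d\ge C_0\ell^2n$. Suppose also that
\begin{equation}\label{eq:cases}
n\ge C_0(d+\ell^2)\qquad\text{or}\qquad(s,r)=(2,1).
\end{equation}
Then \FedDebias\ is $\mu$-fed-GDP, uses $O(\ell)$ rounds and at most $B$ bits per client, and satisfies
\[
\EE\|\hat f-f(\theta_0)\|^2\le C\Big\{\frac{\ell^4r}{N_r}+\Big(\frac{\ell^3d}{N_d}\Big)^s\Big\}.
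\]
\end{theorem}

\subsection{Lower bound}

The next two theorems allow unequal sample sizes $n_i$, with largest value $n_{\max}$ and
\[
N_k=\sum_{i=1}^m\min\{n_i,\ n_i^2\mu^2/k,\ n_iB/k\}.
\]
They require neither \eqref{eq:B} nor \eqref{eq:cases}.

\begin{theorem}[Minimax lower bound]\label{th:lower}
For all values of the parameters, $\cR\ge c(1\wedge r/N_r)$. If $d\ge C_0\log(2m)$, then also
\begin{equation}\label{eq:lower}
\cR\ge c\Big(1\wedge\frac{d}{n_{\max}\vee N_d}\Big)^s.
\end{equation}
Both bounds hold with Gaussian records and with $f$ the projection on the first $r$ coordinates. The second already holds for the first coordinate alone.
\end{theorem}

The bound \eqref{eq:lower} comes from the following theorem about the Gaussian location model, in which all records are $N(\beta,I_p)$.

\begin{theorem}[Indistinguishable codebooks]\label{th:code}
There are absolute constants $c_1\in(0,10^{-4}]$ and $p_0$ with the following property. Let $p\ge p_0$, $m\le e^{c_1p}$ and $0<\sigma^2\le c_1/n_{\max}$. Put $\pi=N(0,\sigma^2I_p)$ and $\eps=\sigma\sqrt p$. Then there are disjoint finite sets $\cC_+,\cC_-\subset\RR^p$ such that:
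\begin{enumerate}
\item[(a)] the points of $\cC_+\cup\cC_-$ have norm at most $2\eps$ and mutual distances at least $\eps$;
\item[(b)] every protocol with $I(\beta;T)\le c_1p$ under $\beta\sim\pi$ satisfies $\TV(P_+,P_-)\le1/4$, where $P_\pm$ is the law of $T$ when $\beta$ is uniform on $\cC_\pm$.
\end{enumerate}
The protocol in (b) may depend on $\cC_+$ and $\cC_-$.
\end{theorem}

The transcript may therefore carry a number of bits about $\beta$ proportional to $p$ and still miss the one bit it was designed to find. Combining the upper and lower bounds gives the rate announced in the introduction.

\begin{corollary}[Minimax rate]\label{cor:rate}
For equal sample sizes, let $\psi=1\wedge\{r/N_r+(d/(n\vee N_d))^s\}$. Under \eqref{eq:B} and \eqref{eq:cases},
\[
c\,\ell^{-2}\psi\le\cR\le C\ell^{4s}\psi.
\]
The factor $\ell^{-2}$ is not needed when $d\ge C_0\log(2m)$.
\end{corollary}

\begin{remark}[More clients may not help]
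Fix $n$, $d$, $\mu$ and $B$, and let $m$ grow. Once the first term of \eqref{eq:rate} falls below $(d/n)^s$, the risk stays at that level until $m\min(n\mu^2,B)$ reaches $d$. For example, take $s=2$, $r=1$, $B=\infty$, $n=d^{3/2}$ and $\mu=n^{-1/2}$. Up to logarithms, the minimax risk is $1/d$ for every $m$ between $1$ and $d$.
\end{remark}

\begin{remark}[Cost of federation]
For the whole vector, federation has the same effect as giving all the data to a trusted curator who must satisfy $(\mu/\sqrt m)$-GDP. This equivalence fails for a coefficient. In the example above with $m=d$, such a curator attains $d^{-5/2}$ up to logarithms, by Theorem~\ref{th:jack} with one client. No federated protocol beats the order $1/d$.
\end{remark}

\begin{remark}[The whole vector]
For $r=d$ the first term of \eqref{eq:rate} dominates the second whenever it is below one. This is why the obstruction is invisible in \citet{auddy}. We recover their rate, now with a lower bound that allows sample reuse.
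\end{remark}

\begin{remark}[Confidence intervals]
The proof of \eqref{eq:lower} gives two mixtures at total variation distance at most $1/4$, with the coefficient constant on each. An interval with uniform $90\%$ coverage must contain both values with probability at least $0.55$. Its worst-case expected length is therefore at least a constant times the square root of the bound in \eqref{eq:lower}.
\end{remark}

\subsection{Communication cost of one coefficient}

Take $s=2$, $r=1$ and $n\mu^2\ge1$, and ignore logarithms. By Corollary~\ref{cor:rate}, the parametric MSE $1/N$ is attainable exactly when
\[
m\lesssim\frac n{d^2}\qquad\text{or}\qquad\min(n\mu^2,B,d)\gtrsim\frac{d^2}{\sqrt N}.
\]
The first alternative is the classical range of averaging, where one number per client suffices. Beyond that range, the clients must send at least of order $d^2\sqrt{m/n}\ge d$ bits in total, even without privacy. On the other hand, when $N\gg d^2$ and $n\mu^2\gtrsim d^2/\sqrt N$, about $1\vee d^2/\sqrt N$ numbers per client suffice. This is far fewer than the $d$ numbers sent by \FedNewton.

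\section{Conclusion}

We determined the trade-off among accuracy, privacy and communication for coefficients and smooth functionals in federated M-estimation. The federation bias can be reduced only by making the server better informed about the entire parameter than an individual client is.

The result has three limitations. The rate is a worst case over losses, the hard loss is built by a random construction, and a particular model may be easier. The stable versions $\varphi^\sharp$ are defined by an optimization that we do not know how to solve in polynomial time, although the second form of Stage II avoids them and is efficient. Finally, outside \eqref{eq:cases} we prove only the lower bound, and further terms may enter the rate there.

\appendix
\section{Proofs of Lemmas and Theorems}

\subsection{Additional definitions and lemmas}

An event is \emph{negligible} if its probability is at most $e^{-a\ell}$, where $a$ can be made as large as needed by enlarging $C_0$ and the constants in the definition of the event. A union of polynomially many (in $Nd$) negligible events is negligible.

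We use two standard bounds \citep{vershynin}. A centered vector in $\RR^d$ whose marginals are sub-Gaussian with variance proxy $v$ has squared norm at most $Cv(d+u)$ with probability at least $1-e^{-u}$. An average of $b\ge C\ell$ independent symmetric matrices of norm at most $\tau_2$ is within $C\sqrt{\ell/b}$ of its mean outside a negligible event. Note also that
\begin{equation}\label{eq:shift}
\|g(x,\theta)-g(x,\theta')\|\le4\tau_2\qquad\text{for all $x$ and all }\theta,\theta'\in\Theta .
\end{equation}
Hence, for every $\theta\in\Theta$, the marginals of $g(x,\theta)$ have sub-Gaussian tails with a constant parameter.

\begin{lemma}[Accuracy of the Newton polynomial]\label{lem:newton}
Let $F:\RR^d\to\RR^d$ satisfy the derivative bounds of Assumption 4, and let $F(\theta^*)=0$. Suppose that $\|\theta-\theta^*\|\le\delta\le1$, $\|A\|\le1/\tau_1$ and $\|I-A\nabla F(\theta)\|\le\delta$. Then
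\[
\|\Psi_\theta(A,F(\theta),\dots,\nabla^{s-1}F(\theta))-f(\theta^*)\|\le C\delta^s .
\]
\end{lemma}

\begin{proof}
Let $z^*=\theta^*-\theta$, and let $F_\theta(z)$ be the Taylor polynomial of $F(\theta+z)$ of degree $s-1$. Then $\|F_\theta(z^*)\|\le C\delta^s$. If $M_j$ is the average of $\nabla F_\theta$ over the segment $[z^*,z_j]$, then
\[
z_{j+1}-z^*=(I-AM_j)(z_j-z^*)-AF_\theta(z^*).
\]
When $\|z_j\|\le C\delta$ we have $\|I-AM_j\|\le C\delta$. By induction, $\|z_j-z^*\|\le C\delta^{j+1}$ for $j\le s-1$. The Taylor polynomial of $f$ is Lipschitz on bounded sets and has error at most $C\delta^s$ at $z^*$, which gives the claim.
\end{proof}

\begin{lemma}[Jackknife]\label{lem:jack}
Let $\Psi$ be a polynomial of degree at most $D$. Let $Y_1,\dots,Y_D$ be i.i.d.\ with finite moments, and let $\bar Y_j$ be the average of the first $j$. Then $\sum_ja_j\EE\Psi(\bar Y_j)=\Psi(\EE Y_1)$.
\end{lemma}

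\begin{proof}
Expand a monomial of degree $l\ge1$ in $\bar Y_j$, and group the terms according to which indices coincide. A pattern with $u$ distinct indices has weight $j(j-1)\cdots(j-u+1)/j^l$. The expectation is therefore a polynomial in $1/j$ of degree less than $D$. Its constant term comes from $u=l$ and equals the monomial evaluated at $\EE Y_1$. The weights $a_j$ extract this term.
\end{proof}

For a dataset $X=(x_1,\dots,x_b)$, write $g_j=g(x_j,0)$ and $\bar g(X)=b^{-1}\sum_jg_j$. For two datasets $X,X'$ at Hamming distance $h$, write
\[
\xi=\bar g(X')-\bar g(X),\qquad t=h\ell/b .
\]

\begin{definition}
A real statistic $\varphi$ is \emph{regular} on a set $\cD$ of datasets if there is a map $w:\cD\to\RR^d$ such that $|\varphi|\le C$ and $\|w\|\le C$ on $\cD$, and for all $X,X'\in\cD$ with $t\le1$,
\begin{equation}\label{eq:regular}
|\varphi(X')-\varphi(X)-\langle w(X),\xi\rangle|\le C(\|\xi\|^2+t),\qquad
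\|w(X')-w(X)\|\le C(\|\xi\|+t).
\end{equation}
\end{definition}

\begin{lemma}[Stable versions]\label{lem:ext}
Let $d+\ell^2\le b\le N$, and let $\varphi$ be regular on $\cD$. There is a statistic $\varphi^\sharp$, defined on all datasets and not depending on $P$, with $|\varphi^\sharp|\le C$ and sensitivity at most $C\ell/b$. If Assumptions 1--4 hold and $\{X\notin\cD\}$ is negligible, then $\varphi^\sharp(X)=\varphi(X)$ outside a negligible event.
\end{lemma}

\begin{proof}
Call $X\in\cD$ \emph{good} if
\[
\text{(i)}\ \ \Big\|\sum_{j\in S}g_j\Big\|^2\le C|S|(d+|S|\ell)\ \text{ for all }S\subset\{1,\dots,b\},\qquad
\text{(ii)}\ \ \max_j|\langle w(X),g_j\rangle|\le C\sqrt\ell .
\]
We first show that $|\varphi(X)-\varphi(X')|\le Ct$ for good $X,X'$. This is clear if $t>1$. Otherwise let $S$ be the set of positions where they differ, and put $u=b^{-1}\sum_Sg_j$ and $u'=b^{-1}\sum_Sg_j'$. Since $d,h\le b$, condition (i) gives $\|u\|,\|u'\|\le C\sqrt t$. Hence $\|\xi\|$ and $\|w(X)-w(X')\|$ are at most $C\sqrt t$. Now
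\[
\langle w(X),\xi\rangle=\langle w(X'),u'\rangle-\langle w(X),u\rangle+\langle w(X)-w(X'),u'\rangle .
\]
The first two terms are $O(t)$ by (ii), and the third is $O(t)$ by the preceding bounds. The claim follows from \eqref{eq:regular}.

So $\varphi$ is $(C\ell/b)$-Lipschitz on the good set for the Hamming distance $d_H$. Define
\[
\varphi^\sharp(X)=\inf_{X'\text{ good}}\{\varphi(X')+(C\ell/b)\,d_H(X,X')\},
\]
truncated to $[-C,C]$. This function has the required sensitivity and agrees with $\varphi$ on the good set. It is universally measurable, being a partial infimum of a Borel function.

It remains to show that $X$ is good outside a negligible event. Condition (i) follows from \eqref{eq:shift}, the sub-Gaussian norm bound and a union bound over the at most $N^{|S|}$ sets of each size. For (ii), let $X^{(j)}$ be $X$ with $x_j$ replaced by an independent copy, and set $w=0$ off $\cD$. The vector $w(X^{(j)})$ is bounded and independent of $g_j$, so $|\langle w(X^{(j)}),g_j\rangle|\le C\sqrt\ell$ outside a negligible event. Outside another, both datasets lie in $\cD$ and both versions of $g_j$ have norm at most $C\sqrt{d+\ell}$. Then \eqref{eq:regular} gives
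\[
|\langle w(X)-w(X^{(j)}),g_j\rangle|\le C\,\frac{(\sqrt{d+\ell}+\ell)\sqrt{d+\ell}}{b}\le C .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reg}
Let $n\ge C_0(d+\ell^2)$ and $j\le D$. Every coordinate of $f(\hat\theta_{ij})$, and of $\Psi_{\tilde\theta}(\bar Y_j)$ for any fixed $\tilde\theta\in\Theta$, is regular on a set that does not depend on $P$ and has negligible complement.
\end{lemma}

\begin{proof}
Let $X$ consist of the first $j$ chunks, so that $b\asymp n$. Let $\hat G(\cdot)$ be the average of $g(x,\cdot)$ over $X$, and use primes for $X'$. By \eqref{eq:shift} and Assumption 4, uniformly on $\Theta$,
\begin{equation}\label{eq:diff}
\hat G'-\hat G=\xi+O(h/b),\qquad\nabla^l\hat G'-\nabla^l\hat G=O(h/b)\quad(1\le l<s).
\end{equation}

\emph{The local M-estimator.} Let $\cD$ be the set where $\nabla\hat G\succeq\tau_1I/2$ on $\Theta$ and $\hat G$ has a zero $\hat\theta$ in $\Theta$. The first requirement fails with negligible probability. This follows from Hoeffding's inequality on nets of $\Theta$ and of the unit sphere, which have constant mesh and size $e^{Cd}$. By strong convexity, the minimizer over $\Theta$ is then within $2\|\hat G(\theta_0)\|/\tau_1$ of $\theta_0$. So, outside a negligible event,
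\begin{equation}\label{eq:local}
\|\hat\theta-\theta_0\|+\|I-H(\theta_0)^{-1}\nabla\hat G(\theta_0)\|\le C\sqrt{(d+\ell)/n}<1 .
\end{equation}
In particular the minimizer is interior and $X\in\cD$.

For $X,X'\in\cD$ with $t\le1$, strong convexity and \eqref{eq:diff} give $\|\hat\theta'-\hat\theta\|\le C(\|\xi\|+t)$. Therefore
\[
0=\hat G'(\hat\theta')=\nabla\hat G(\hat\theta)(\hat\theta'-\hat\theta)+\xi+O(\|\xi\|^2+t).
\]
For a coordinate $f_e$ of $f$, both inequalities in \eqref{eq:regular} follow with $w=-\nabla\hat G(\hat\theta)^{-1}\nabla f_e(\hat\theta)$.

\emph{The Newton polynomial.} Let $\cD$ be the set where $\|\bar g(X)\|\le C$ and every piece has $\hat H_l\succeq\tau_1I/2$. Each piece has at least $cC_0\ell$ records, so the complement is negligible. On $\cD$, every factor in \eqref{eq:summary} has norm at most $1-\tau_1/(2\tau_2)$. Summing the geometric series gives
\[
\|\hat A\|\le C,\qquad\|\hat A'-\hat A\|\le C\sum_l\|\hat H_l'-\hat H_l\|\le Ct .
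\]
All arguments of $\Psi_{\tilde\theta}$ are thus bounded on $\cD$. The map $\Psi_{\tilde\theta}$ is built from a bounded number of sums and multilinear evaluations. Its first and second derivatives are therefore bounded on bounded sets, uniformly in $d$. By \eqref{eq:diff}, the inequalities \eqref{eq:regular} hold with $w$ the gradient of the chosen coordinate with respect to $G_0$.
\end{proof}

In $\Release$, messages are truncated to $[-e^{C\ell},e^{C\ell}]$ and rounded to a grid of mesh $e^{-C\ell}$. The bounds of Theorems~\ref{th:jack} and~\ref{th:debias} are trivial unless $N_r\ge1$, and then all noise levels are polynomial in $Nd$. Rounding thus changes each output by at most $1/N$ outside a negligible event, and we do not mention it again.

\begin{lemma}[Pilot]\label{lem:pilot}
If \eqref{eq:B} holds and $N_d\ge C_0\ell^2n$, then Stage I satisfies $\|\tilde\theta-\theta_0\|^2\le C\ell^3d/N_d$ outside a negligible event.
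\end{lemma}

\begin{proof}
The hypothesis gives $m\ge C_0\ell^2$ and $mB\ge C_0\ell^2d$. So each block of coordinates has at least $cmk/d$ clients, where $k=d\wedge\lfloor c_0B/\ell^2\rfloor$. By \eqref{eq:shift}, outside a negligible event no gradient is clipped at any $\theta\in\Theta$.

Let $\tilde G(\theta)$ be the output of $\Release$ without clipping or noise. For fixed $\theta$, the blocks of $\tilde G(\theta)-G(\theta)$ are independent and centered. This vector is therefore sub-Gaussian with variance proxy $Cd/(Nk)$. It is $C\sqrt d$-Lipschitz in $\theta$. A union bound over a net of $\Theta$ with mesh $1/(Nd)$ gives, outside a negligible event,
\[
\sup_{\Theta}\|\tilde G-G\|^2\le\frac{Cd^2\ell}{Nk}\le\frac{C\ell^3d}{N_d}.
\]
The averaged privacy noise has variance at most $CdK\ell/(mn^2\mu^2)$ in each coordinate. Its squared norm is also at most $C\ell^3d/N_d$ in all $K$ rounds, outside a negligible event. Finally, the map $\theta\mapsto\mathrm{Proj}_\Theta(\theta-G(\theta)/\tau_2)$ fixes $\theta_0$ and contracts by the factor $1-\tau_1/\tau_2$. Summing the errors and using $(1-\tau_1/\tau_2)^K\le1/N$ finishes the proof.
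\end{proof}

For the lower bounds we need the product structure of a protocol. Integrating out the private coins writes the law of $T$ as a product of kernels, each depending on the data of one client only. If $B<\infty$, these kernels have densities with respect to counting measure. If $\mu<\infty$, they have densities with respect to the kernels at one fixed input, because GDP makes the laws at all inputs mutually absolutely continuous. Collecting the factors of each client shows that $T$ has conditional density
\begin{equation}\label{eq:rect}
p(t\mid X_1,\dots,X_m)=\prod_{i=1}^mq_i(t,X_i)
\end{equation}
with respect to a measure $\nu$ that does not depend on the data. In the Gaussian location model, let $p_\beta(t)$ be the marginal density of $T$. For almost every $t$ it is a Gaussian convolution, and hence smooth in $\beta$.

The next lemma combines known arguments \citep{bho,bo,bun,aras}.

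\begin{lemma}[Information in a transcript]\label{lem:info}
For $N(\beta,I_p)$ records, every protocol satisfies $\EE_\beta\|\nabla_\beta\log p_\beta(T)\|^2\le2pN_p$ for all $\beta$. If $\beta\sim N(0,\sigma^2I_p)$, then $I(\beta;T)\le\sigma^2pN_p$.
\end{lemma}

\begin{proof}
Fix $\beta$ and let $S_i=\sum_j(x_{ij}-\beta)$. The score of $T$ is $\sum_i\EE[S_i\mid T]$. By \eqref{eq:rect} the datasets are independent given $T$. For $i\ne i'$ the cross terms therefore have expectation $\EE\langle S_i,S_{i'}\rangle=0$. Since $S_i\sim N(0,n_iI_p)$, Jensen's inequality and the Donsker--Varadhan inequality give
\[
\EE\|\EE[S_i\mid T]\|^2\le\min\{n_ip,\ 2n_iI(X_i;T)\}.
\]
Independence of the records and convexity of the divergence give
\[
I(X_i;T)\le\sum_jI(x_{ij};T\mid\text{all other records})\le n_i\mu^2/2 .
\]
Also $I(X_i;T)\le I(X_i;T\mid X_{-i})\le B$, because only the bits sent by client $i$ contribute to the chain rule. Summing over $i$ proves the first claim.

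The Gaussian logarithmic Sobolev inequality \citep{gross} states that
\[
\int L\log L\,d\pi\le\frac{\sigma^2}2\int\frac{\|\nabla L\|^2}{L}\,d\pi
\]
for every smooth density $L$ with respect to $\pi=N(0,\sigma^2I_p)$. Applying it to the posterior density and averaging over $T$ proves the second claim.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{th:jack}]
By Lemmas~\ref{lem:ext} and~\ref{lem:reg}, each coordinate of $y_i$ has sensitivity at most $C\ell/n$. This proves privacy, and the choice of $k$ respects the bit budget. By the Efron--Stein inequality, each coordinate has variance at most $C\ell^2/n$. By \eqref{eq:B} we have $q\le m$, so each coordinate is reported by at least $mk/(4r)$ clients. Before projection, the total variance is at most
\begin{equation}\label{eq:var}
r\cdot\frac{4r}{mk}\cdot C\ell^2\Big(\frac1n+\frac{k}{n^2\mu^2}\Big)\le\frac{C\ell^4r}{N_r}.
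\end{equation}

For the bias, let $Y_j$ consist of the constant matrix $H(\theta_0)^{-1}$ and the averages of $\nabla^lg(x,\theta_0)$, $l<s$, over chunk $j$. Put $\delta=C\sqrt{(d+\ell)/n}$. By \eqref{eq:local}, Lemma~\ref{lem:newton} applies with $F=\hat G$, $\theta=\theta_0$ and $\theta^*=\hat\theta_{ij}$. Outside a negligible event it gives
\[
\|f(\hat\theta_{ij})^\sharp-\Psi_{\theta_0}(\bar Y_j)\|\le C\delta^s .
\]
Both vectors have second moments at most $e^{C\ell}$. By Cauchy--Schwarz, their expectations differ by at most $C\delta^s+1/N$. Lemma~\ref{lem:jack} gives
\[
\sum_ja_j\EE\Psi_{\theta_0}(\bar Y_j)=\Psi_{\theta_0}(\EE Y_1)=f(\theta_0),
\]
since $G(\theta_0)=0$ makes every $z_j$ in \eqref{eq:psi} vanish. When $s=2$, the polynomial is affine in the random part of $\bar Y_j$, so $D=1$ suffices. Hence $\|\EE y_i-f(\theta_0)\|\le C(\delta^s+1/N)$. The projection does not increase the error, because $\|f(\theta_0)\|\le1$.
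\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:debias}]
Each record is used in only one of the three parts, and the messages of each part are $\mu$-GDP given the earlier messages. So the protocol is $\mu$-fed-GDP. A client takes part in $O(\ell)$ releases of $O(c_0B/\ell)$ bits each, which is at most $B$ in total.

Condition on everything before the final release, and put $\delta=C(\ell^3d/N_d)^{1/2}$. The error is always at most $2$. We may therefore assume that $\delta\le1$ and, by Lemma~\ref{lem:pilot}, that $\|\tilde\theta-\theta_0\|\le\delta$. The conditional variance obeys \eqref{eq:var}, so it remains to bound the conditional bias.

In the first form of Stage II, the pieces are independent, and so
\[
A:=\EE\hat A=\tau_2^{-1}\sum_{j<K}(I-H(\tilde\theta)/\tau_2)^j .
\]
This matrix satisfies $\|A\|\le1/\tau_1$ and $\|I-AH(\tilde\theta)\|\le1/N\le\delta$. Lemma~\ref{lem:jack}, followed by Lemma~\ref{lem:newton} with $F=G$, gives
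\[
\sum_ja_j\EE\Psi_{\tilde\theta}(\bar Y_j)=\Psi_{\tilde\theta}\big(A,G(\tilde\theta),\dots,\nabla^{s-1}G(\tilde\theta)\big)=f(\theta_0)+O(\delta^s).
\]
We always have $\|\hat A\|\le2^K$. Hence $\Psi_{\tilde\theta}(\bar Y_j)$ has second moment at most $e^{C\ell}$, with $C$ independent of $C_0$. Passing to the stable versions therefore changes the mean by at most $1/N$.

In the second form, the quadratic loss satisfies Assumptions 1--4 with a larger constant $\tau_3$, and its minimizer is $\tau_1H(\tilde\theta)^{-1}\nabla f(\tilde\theta)$. By Lemma~\ref{lem:pilot} we may assume that $\|\tilde v-H(\tilde\theta)^{-1}\nabla f(\tilde\theta)\|\le C\delta$. Since $\|\tilde v\|\le2/\tau_1$, clipping changes the mean by at most $1/N$. Using $G(\tilde\theta)=H(\tilde\theta)(\tilde\theta-\theta_0)+O(\delta^2)$, the unclipped mean is
\[
f(\tilde\theta)-\langle\tilde v,G(\tilde\theta)\rangle
=f(\tilde\theta)-\langle\nabla f(\tilde\theta),\tilde\theta-\theta_0\rangle+O(\delta^2)=f(\theta_0)+O(\delta^2).\qedhere
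\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:code}]
Set
\[
\eta=1/100,\qquad M=\lceil e^{p/40}\rceil,\qquad Q=e^{p/320},\qquad\cU=\{\|\beta\|\le2\eps\}.
\]
Choose an absolute constant $\alpha>0$ so small that, for $\kappa=\lceil\alpha p\rceil$ and large $p$, the space of polynomials of degree at most $\kappa$ on $\RR^p$ has dimension $W=\binom{p+\kappa}{\kappa}\le e^{p/320}$. Take $c_1=\min\{10^{-4},\alpha/(16e)\}$. Let $\mathcal F$ be the class of products of $m$ such polynomials, and write $[y]=\min\{\max\{y,0\},Q\}$.

\emph{Step 1: every likelihood is close to $\mathcal F$.}
Put $Z_i=n_i^{-1/2}\sum_jx_{ij}$ and $u=\sqrt{n_i}\,\beta$. The likelihood ratio of client $i$ relative to $\beta=0$ has the Hermite expansion
\[
e^{\langle u,Z_i\rangle-\|u\|^2/2}=\sum_{\mathbf j\in\mathbb N^p}\frac{u^{\mathbf j}\,\mathrm{He}_{\mathbf j}(Z_i)}{\mathbf j!}.
\]
The parts of different degrees are orthogonal, and the part of degree $l$ has squared $L^2$ norm $\|u\|^{2l}/l!$. For $\beta\in\cU$ we have $\|u\|^2\le4c_1p\le\kappa/(4e)$, so this is at most $4^{-l}$ when $l>\kappa$. Truncating at degree $\kappa$ thus gives a signed measure that is polynomial in $\beta$ and lies within $2^{-\kappa}$ of the law of $X_i$ in $L^1$. The product of these $m$ signed measures is within $(1+2^{-\kappa})^m-1\le\eta$ of the joint law, because $m\le e^{c_1p}$ and $p$ is large.

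Integrate \eqref{eq:rect} against this product, and call the result $\tilde p_\beta(t)$. The integral factors over the clients, so $\beta\mapsto\tilde p_\beta(t)$ belongs to $\mathcal F$ for almost every $t$. Markov kernels contract $L^1$, so for every protocol
\begin{equation}\label{eq:approx}
\int|p_\beta(t)-\tilde p_\beta(t)|\,d\nu(t)\le\eta\qquad(\beta\in\cU).
\end{equation}

\emph{Step 2: choice of the codebooks.}
Let $\cC_+$ and $\cC_-$ each consist of $M$ independent draws from $\pi$, with empirical measures $\pi_+$ and $\pi_-$. We have $\PP(\chi^2_p<p/2)\le e^{-p/16}$ and $\PP(\chi_p^2>4p)\le e^{-p/2}$. Property (a) therefore fails with probability at most $2M^2e^{-p/16}+2Me^{-p/2}$, which tends to zero.

Consider the sets $\{\beta:F(\beta)>y\}$ with $F\in\mathcal F$ and $y\in\RR$. They are described by $mW+1$ real parameters. Membership is a single polynomial inequality, of degree at most $m(\kappa+1)$ in $\beta$ and the parameters jointly. A class with $v$ parameters and one inequality of degree $l$ has VC dimension at most $2v\log_2(8el)$ \citep[Theorem 2.2]{gj}. Our class therefore has VC dimension $V\le Cp\,e^{p/160}$, and intersecting with $\cU$ does not increase it.

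The expected uniform deviation of an empirical measure over such a class is at most $C\sqrt{V/M}$ \citep[Theorem 8.3.23]{vershynin}. Since $[F]=\int_0^Q\mathbf 1\{F>y\}\,dy$,
\[
\EE\sup_{F\in\mathcal F}\Big|\int_\cU[F]\,d\pi_\pm-\int_\cU[F]\,d\pi\Big|\le CQ\sqrt{V/M}\le C\sqrt p\,e^{-p/160}.
\]
For large $p$ we can thus fix codebooks that satisfy (a) and
\begin{equation}\label{eq:unif}
\Big|\int_\cU[F]\,d\pi_\pm-\int_\cU[F]\,d\pi\Big|\le\eta\qquad\text{for all }F\in\mathcal F .
\end{equation}
No protocol was involved in this choice.

\emph{Step 3: comparison with the Gaussian prior.}
Fix a protocol as in (b). Let $\bar P$ be the law of $T$ under $\beta\sim\pi$, with density $\bar p$, and let $L_t(\beta)=p_\beta(t)/\bar p(t)$ be the posterior density. Define
\[
a(t)=\int_\cU[L_t]\,d\pi,\qquad a_\pm(t)=\int_\cU[L_t]\,d\pi_\pm .
\]
The function $\tilde p_\beta(t)/\bar p(t)$ of $\beta$ belongs to $\mathcal F$. By \eqref{eq:approx}, substituting it for $L_t$ changes each of $a,a_+,a_-$ by at most $\eta$ in $L^1(\bar P)$. Together with \eqref{eq:unif}, this gives $\int|a_\pm-a|\,d\bar P\le3\eta$.

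We have $a\le1$ and $a_\pm\le dP_\pm/d\bar P$. Therefore
\[
1-\TV(P_\pm,\bar P)\ge\int\min(a,a_\pm)\,d\bar P\ge\int a\,d\bar P-3\eta\ge\PP\big(\beta\in\cU,\ L_T(\beta)\le Q\big)-3\eta,
\]
where the probability refers to the joint law of $\beta\sim\pi$ and $T$. Under this law, $\log L_T(\beta)$ has mean $I(\beta;T)\le c_1p$. Its negative part has mean at most $1$, because $y\log(1/y)\le1$. Markov's inequality gives, for large $p$,
\[
\PP(L_T(\beta)>Q)\le\frac{c_1p+1}{p/320}\le\frac1{20}.
\]
Also $\pi(\cU^c)\le\eta$. Hence $\TV(P_\pm,\bar P)\le1/20+4\eta\le1/8$, and the triangle inequality proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The first bound.} Use the loss $\frac12\|x-\theta\|^2$, with the first $r$ coordinates of $x$ distributed as $N(\beta,I_r)$ and the others equal to zero. Give $\beta$ the product of cosine-squared densities on $[-r^{-1/2},r^{-1/2}]$. The Fisher information of this prior has trace at most $10r^2$. The multivariate van Trees inequality \citep{gill} bounds the Bayes risk below by $r^2$ divided by the sum of the traces of the prior information and the average data information. By Lemma~\ref{lem:info},
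\[
\cR\ge\frac{r^2}{2rN_r+10r^2}\ge c\Big(1\wedge\frac r{N_r}\Big).
\]

\emph{The second bound.} Put $p=d-1$ and $\sigma^2=c_1/(n_{\max}\vee N_p\vee p)$. Since $d\ge C_0\log(2m)$, Theorem~\ref{th:code} applies and provides $\cC_+$ and $\cC_-$. By Lemma~\ref{lem:info}, every admissible protocol satisfies the hypothesis of part (b). Moreover $N_p\le2N_d$, so
\[
c\Big(1\wedge\frac d{n_{\max}\vee N_d}\Big)\le\eps^2\le c_1 .
\]

Let $\chi(y)=\chi_0(\|y\|^2)$, where $\chi_0$ is a fixed smooth function chosen so that $\chi=1$ for $\|y\|\le1/4$ and $\chi=0$ for $\|y\|\ge1/3$. The derivatives of $\chi$ have operator norms bounded independently of $p$. Let $\omega:\RR\to\RR$ be smooth and compactly supported, with $\omega(u)=u$ on $[-1,1]$. For $x\in\RR^p$ and $\theta=(u,v)\in\RR\times\RR^p$, define
\[
\rho(x,\theta)=\frac{u^2}2+\frac{\|x-v\|^2}2-\lambda\eps^{s+1}\,\omega\Big(\frac u\eps\Big)
\Big\{\sum_{\gamma\in\cC_+}\chi\Big(\frac{v-\gamma}\eps\Big)-\sum_{\gamma\in\cC_-}\chi\Big(\frac{v-\gamma}\eps\Big)\Big\}.
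\]
By property (a), the bumps have disjoint supports. For $2\le j\le s+1$, the $j$th derivative of the last term therefore has norm at most $C\lambda\eps^{s+1-j}$. Choose the constant $\lambda\in(0,1)$ so that all these bounds are at most $1/2$. Then Assumptions 2 and 4 hold.

Let the records be $N(\beta,I_p)$ with $\beta\in\cC_\pm$. Near the point $(\pm\lambda\eps^s,\beta)$, the expected loss equals
\[
\tfrac12u^2+\tfrac12\|v-\beta\|^2\mp\lambda\eps^su+\text{constant}.
\]
This point is thus stationary, and by strong convexity $\theta_0=(\pm\lambda\eps^s,\beta)$. It has norm at most $3\eps\le1$, and $g(x,\theta_0)=(0,\beta-x)$. So Assumptions 1 and 3 hold as well.

The first coefficient equals $\lambda\eps^s$ on $\cC_+$ and $-\lambda\eps^s$ on $\cC_-$. For every protocol, including one designed for this loss, $\TV(P_+,P_-)\le1/4$. If the sign is chosen uniformly, any estimate therefore fails to have the correct sign with probability at least $3/8$. Its risk is at least $\frac38\lambda^2\eps^{2s}$, which proves \eqref{eq:lower}.
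\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The estimate $\hat f=0$ has risk at most $1$. If $N_d\ge C_0\ell^2n$, the upper bound follows from Theorem~\ref{th:debias}. Otherwise $n\vee N_d\le C_0\ell^2n$, and it follows from Theorem~\ref{th:jack} when $n\ge C_0(d+\ell^2)$. In the remaining case $n\vee N_d\le Cd\ell^4$, so $\psi\ge c\ell^{-4s}$ and $\hat f=0$ suffices.

If $d\ge C_0\log(2m)$, the lower bound is Theorem~\ref{th:lower}. Otherwise $d\le C\ell$. Since $N_d\ge N_r/d$,
\[
1\wedge\Big(\frac d{n\vee N_d}\Big)^s\le\frac d{N_d}\le\frac{C\ell^2r}{N_r},
\]
and the first bound of Theorem~\ref{th:lower} gives $\cR\ge c\,\ell^{-2}\psi$.
\end{proof}

\end{document}
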